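# The Adaptive Range of Regression on Ordered Random Samples Ends at Smoothness 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression with Gaussian errors of known variance is studied when the sample points are iid and only the responses, listed in the order of the points, are kept. Wavelet estimators that treat such data as equispaced are known to attain the rate $n^{-2\alpha/(2\alpha+1)}$ over Hölder classes with $\alpha\ge 1/2$. It is shown that if the distribution of the points may be chosen as a function of $n$, the adaptive range extends to $1/4$ and no further. An explicit, nearly uniform distribution on a grid and a single estimator attain the rate, within a power of $\log n$, for all $1/4\le\alpha\le1/2$. Conversely, any iid design that permits the rate up to a factor $n^{o(1)}$ at some $\alpha<1/4$ forces the loss of a power of $n$ at every smoothness just below $1/2$.

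MSC: Primary 62G08; secondary 62G20, 62K05.
Key words and phrases. Random design, order statistics, adaptive, minimax lower bound, Hölder class

## 1 Introduction

Consider the model

$$y_i=f(X_{(i)})+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $X_{(i)}$ are the order statistics of an iid sample on $[0,1]$, the $\varepsilon_i$ are independent standard normal errors, and $\sigma>0$ is known. An estimator may use only $y_1,\dots,y_n$. In particular, it is not told which points are tied.

For uniform points, Cai and Brown (1999) treated the data as equispaced and came within a logarithm of the rate $n^{-2\alpha/(2\alpha+1)}$ over Hölder classes. Chicken (2003) removed the logarithm by block thresholding. Chicken (n.d.) extended this to iid designs satisfying

$$|\mathbb EX_{(i)}-i/n|\le Cn^{-1/2},\qquad \operatorname{var}X_{(i)}\le C/n.\tag{2}$$

These results need $\alpha\ge1/2$, because the points wander by $n^{-1/2}$ and this adds $n^{-\alpha}$ to the risk.

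The last paper leaves open whether its conditions are necessary, and remarks that every $\alpha>0$ would be covered if the variances were $O(n^{-2})$. No iid design satisfying (2) has that property. Indeed, $\max_i\operatorname{var}X_{(i)}\ge\operatorname{var}\bar X=\operatorname{var}(X_1)/n$, and the first part of (2) keeps $\operatorname{var}X_1$ away from zero. It remains to ask how far the range of $\alpha$ can really be broadened.

At the level of exponents, the answer is that it can be broadened to $1/4$. The wandering cannot be reduced, but it can be measured. Points on a grid make the mean response a step function, and a known modulation of the grid probabilities writes position into the spacing of the steps. A coarse grid is easy to read but does not resolve a rough function. A fine grid is blurred by the randomness of the counts. Adaptation from $\alpha_0$ up to $1/2$ requires one grid to serve both ends, and this is possible exactly when $\alpha_0\ge1/4$.

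Unrecorded locations have also been studied for bandlimited functions. Kumar (2013, 2015) obtained risk $O(1/n)$ at fixed bandwidth from ordered samples. The closest idea to the present design is that of Mallick and Kumar (2016), who give grid points unequal probabilities and identify them by their frequencies. Their samples are unordered, their bandwidth is fixed, and their theory is for noiseless data with distinct values on the grid. Embedding a known pattern to recover synchronization is also the principle of the watermark codes of Davey and MacKay (2001).

The function spaces and the design are given in Section 2. Section 3 constructs the estimator and states the theorems, which are proved in Section 4.

## 2 Designs and function spaces

For $0<\alpha\le1$, $\Lambda^\alpha(M)$ is the class of functions on $[0,1]$ with $|f(x)-f(x')|\le M|x-x'|^\alpha$. For $\alpha>1$ the definition is that of Chicken (n.d.), which includes $|f'|\le M$. A *design* is a known distribution for the $X_i$, which may depend on $n$. For a given design, let

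$$R_n(\alpha)=\inf_{\hat f}\sup_{f\in\Lambda^\alpha(M)}\mathbb E\|\hat f-f\|_2^2,$$

where the infimum is over functions of $y_1,\dots,y_n$. Throughout, $n$ is large.

Let $q$ be the largest power of two not exceeding $n^{1/6}$, and $L$ the smallest power of two that is at least $\log n$. Put $m=q^4$, $P=64Lq$, and

$$\psi(u)=\tfrac1{10}\log^+\big(P|\sin(\pi u/P)|\big),\qquad \Phi(u)=u+\psi(u).$$

The *chirped design* is the law of

$$X=m^{-1}\lceil\Phi(mU)\rceil,\qquad U\text{ uniform on }(0,1).$$

Here $1/2\le\Phi'\le3/2$, $\Phi(0)=0$ and $\Phi(m)=m$. With $t_j=\Phi^{-1}(j)$, the point $j/m$ has probability $(t_j-t_{j-1})/m$. Since $|X_{(i)}-U_{(i)}|\le(L+1)/m$, this design satisfies (2).

Write $\langle u\rangle$ for the distance from $u$ to $P\mathbb Z$. Where $\langle u\rangle\ge1$, $\psi'(u)=\frac{\pi}{10P}\cot(\pi u/P)$, so $|\psi'|\le\langle u\rangle^{-1}$ and $|\psi''|\le\langle u\rangle^{-2}$. The formula for a difference of cotangents gives

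$$|\psi'(u-d)-\psi'(u-D)|\asymp\frac{|d-D|}{\langle u-d\rangle\langle u-D\rangle}\tag{3}$$

when $|d-D|\le P/2$ and both distances are at least 1.

## 3 The estimator

Let $N_j$ be the number of sample points at $j/m$, and set

$$\tau_j=\frac mn(N_1+\dots+N_j),\qquad D_j=\tau_j-t_j.$$

Display the data as the step function equal to $y_i$ on $(m(i-1)/n,\,mi/n]$. Given the design, its mean $g$ equals $f_j=f(j/m)$ on $(\tau_{j-1},\tau_j]$. Thus $g$ jumps by $\Delta f_j=f_{j+1}-f_j$ at $\tau_j$, and the task is to estimate the displacement $D_j$.

Add three independent $N(0,\sigma^2I)$ vectors to $y$, using the signs of a $4\times4$ Hadamard matrix. This gives four step functions $Y^1,\dots,Y^4$ with mean $g$ and independent errors of variance $4\sigma^2$. For Lipschitz $V$ supported in $(0,m)$, put $Y[V]=-\int V'Y$. Given the design, $Y^l[V]$ is Gaussian with

$$\text{mean }\sum_jV(\tau_j)\Delta f_j,\qquad\text{variance at most }4\sigma^2q^{-2}\|V'\|_2^2.\tag{4}$$

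If $D_j$ equals an integer $d$, then $e_d(u)=\exp\{2\pi i\Phi(u-d)\}$ equals 1 at $\tau_j$. A wrong $d$ leaves a phase whose slope is given by (3). The tests below look for this slope.

Let $H=L^K$, where $K$ is a large absolute integer, and let $B=q^2/H$. The intervals $\Pi_p=[pP,(p+1)P]$ are called *periods*, and dyadic intervals of length $B$ are called *blocks*. For now, fix $\alpha\in[1/4,1/2]$. Let $\kappa$ be the largest power of two not exceeding $q^{(8\alpha-2)/(2\alpha+1)}$, and put

$$A^2=\frac1{q^2\kappa}\asymp\Big(\frac\kappa m\Big)^{2\alpha}\asymp n^{-2\alpha/(2\alpha+1)},\qquad a=LA.$$

**Pilot.** Let $\hat g$ be the average of $Y^1$ over each interval $[u,u+\kappa)$, $u\in\kappa\mathbb Z$. For a power of two $r\ge\kappa$, the *cells* of width $r$ are the intervals $[u_k,u_k+r]$ with $u_k=kr$. Put

$$V_k(u)=\kappa^{-1}\big|[u-\kappa,u]\cap[u_k,u_k+r]\big|,\qquad \hat s_k=Y^1[V_k]=\hat g(u_k+r)-\hat g(u_k).$$

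Let $o_k$ be the oscillation of $\hat g$ on the cell. With $\operatorname{sign}0=1$, define

$$v_k=\operatorname{sign}(\hat s_k)\exp\big\{-L^2\big[(1-|\hat s_k|/a)_++(o_k/a-2L)_+\big]\big\}.$$

A cell is *active* if $|v_k|=1$. Cells in the first and last periods are not used.

**Tests.** A test is specified by:

- an integer $d$ with $|d|\le Lq$;
- powers of two $w\le P/4$, $\lambda\le P$ and $r\ge\kappa$, such that $Hr\le w':=w\wedge\lambda$;
- a dyadic interval $J\subset[0,P]$ of length $\lambda/L$ on which $\langle u-d\rangle\ge\lambda/2$;
- a dyadic *window* $\mathcal W\subset[0,m]$ of length $w'^2B$.

Set

$$\nu=\frac{w'}{\lambda^2},\quad b=H\max\Big\{r,\frac{q(\kappa\vee\sqrt r)}w\Big\},\quad \chi=\frac{w^2}{q\kappa},\quad \mu=\frac{\chi\wedge\chi^2}r,\quad I_{\max}=\frac{\lambda w}{\kappa\mu}.$$

In each translate $J_p=J+pP\subset\mathcal W$, take the cells of width $r$. A *pair* consists of two such cells in the same $J_p$ with $b_{kl}:=u_l-u_k\ge b$. With sums restricted to $J_p$, define

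$$\Omega_p=1+\sum_k|v_k|,\qquad I_p^\circ=\Omega_p^{-1}\sum_{\rm pairs}|v_kv_l|b_{kl}^2,\qquad \gamma_p=1\wedge\frac{I_{\max}}{I_p^\circ},$$

$$c_{kl}=\gamma_p\Omega_p^{-1}v_kv_lb_{kl},\qquad I_p=\sum_{\rm pairs}|c_{kl}|b_{kl}=I_p^\circ\wedge I_{\max}.$$

Let $Y_k=Y^2[V_k]$, $Z_k=Y^3[V_ke_d]$ and $Z_k'=Y^4[V_ke_d]$. For a block $\mathcal B\subset\mathcal W$, sum over its translates of $J$ to form

$$I_{\mathcal B}=\sum I_p,\qquad C_{\mathcal B}=\sum_{\rm pairs}c_{kl}(Z_lY_k-Z_kY_l),\qquad R_{\mathcal B}=\frac{\sum v_kZ_k'}{a\sum|v_k|}.$$

The contrast $C_{\mathcal B}$ measures the slope of the phase, and $R_{\mathcal B}$ supplies a reference phase. A block is *retained* if $\mu I_{\mathcal B}\ge H^3B$. Summing over retained blocks, put

$$I=\sum I_{\mathcal B},\qquad T=\sum\operatorname{Im}\big(C_{\mathcal B}\overline{R_{\mathcal B}}\big).$$

The test is *armed* if $\mu I\ge H^3|\mathcal W|$. It *rejects* $d$ if it is armed and $|T|\ge a^2\nu I/L$.

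**Relocation.** Let $\hat d_p$ be the smallest candidate $d$ not rejected by any test whose window contains one of $\Pi_{p-1},\Pi_p,\Pi_{p+1}$. Use $\hat d_p=0$ if there is none, and also in the first two and last two periods. Define

$$\hat f_\alpha(x)=\hat g(mx+\hat d_p)\qquad\text{for }mx\in\Pi_p.$$

**Adaptation.** The last step is a form of the method of Lepski (1990). Let $\alpha_i=1/4+i/(4L)$ for $0\le i\le L$, with $A_i$ the corresponding value of $A$. Let $\mathcal C_i$ be the intersection, over $i'\le i$, of the closed $L^2$ balls with centers $\hat f_{\alpha_{i'}}$ and radii $H^2A_{i'}$. Take any preliminary estimator $\tilde f$, and let $\hat f$ be its projection onto the last nonempty $\mathcal C_i$. The added noise can be averaged out without increasing the risk. Neither $\alpha$ nor $M$ enters $\hat f$.

**Theorem 1** *There is an absolute constant $K$ for which the following holds under the chirped design. For every $M>0$, every $\alpha\in[1/4,1/2]$ and all large $n$,*

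$$\sup_{f\in\Lambda^\alpha(M)}\mathbb E\|\hat f-f\|_2^2\le C(\log n)^{4K}n^{-2\alpha/(2\alpha+1)}.$$

*Moreover, $\mathbb E\|\hat f-f\|_2^2\le\mathbb E\|\tilde f-f\|_2^2+Cn^{-2}$ for every $f\in\Lambda^{1/2}(M)$. The constant $C$ depends only on $M$ and $\sigma$.*

The second assertion shows that nothing is lost on the old range. For dyadic $n$, let $\tilde f$ be the block estimator of Cai (1999), with block length $\log n$, fixed threshold $4.50524$ and $\bar\alpha$ vanishing moments. Under (2), Theorem 2 of Chicken (n.d.) bounds its risk by $Cn^{-2\alpha/(2\alpha+1)}$ for $1/2\le\alpha\le\bar\alpha$. The same bound then holds for $\hat f$.

**Theorem 2** *Let $0<\alpha_0<1/2$. Suppose a sequence of iid designs satisfies $R_n(\alpha_0)\le n^{-2\alpha_0/(2\alpha_0+1)+o(1)}$. Then for every $0<\alpha\le1/2$,*

$$R_n(\alpha)\ge n^{-o(1)}\min\big\{n^{-\alpha},\;n^{3/(2\alpha_0+1)-5/2}\big\}.$$

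Condition (2) is not assumed here, and the estimators may know $\alpha$ and $M$. If $\alpha_0<1/4$, the second exponent exceeds $-1/2$. Both terms are then polynomially larger than $n^{-2\alpha/(2\alpha+1)}$ for all $\alpha$ just below $1/2$. Together the theorems give the following.

**Corollary** *Let $0<\alpha_0<1/2$. There exist iid designs and estimators whose maximal risk over $\Lambda^\alpha(M)$ is at most $n^{-2\alpha/(2\alpha+1)+o(1)}$ simultaneously for all $\alpha\in[\alpha_0,1/2]$ if and only if $\alpha_0\ge1/4$.*

The choice of design is essential. For uniform points, Lemma 4 below with $t=5/6$ gives $R_n(\alpha)\ge n^{-\alpha-o(1)}$, so no estimator can pass below $1/2$.

Two questions are not settled. One is whether the logarithms in Theorem 1 can be removed. The other is the threshold for a single known $\alpha$. Theorem 1, and Theorem 2 with $\alpha=\alpha_0$, place it between $1/6$ and $1/4$. The construction is asymptotic, and no claim is made for practical sample sizes.

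## 4 Proofs

### 4.1 Preliminaries

The first lemma uses the standard second moment identity for Gaussian mixtures (Ingster and Suslina (2003)).

**Lemma 1** *Let $\xi$ be a centered random vector, independent of a standard normal vector $\varepsilon$. Suppose $\|\xi\|^2\le\sigma^2\rho\mathcal K^2$, where $\rho\le1/2$ and $\mathbb Ee^{\mathcal K^2}\le C$. Then the Kullback–Leibler divergence of $\xi+\sigma\varepsilon$ from $\sigma\varepsilon$ is $O(\rho^2)$.*

Proof: The $\chi^2$ divergence is $\mathbb Ee^x-1$, where $x=\xi\cdot\xi'/\sigma^2$ and $\xi'$ is an independent copy. Now use $\mathbb Ex=0$, $e^x-1-x\le x^2e^{|x|}/2$ and $|x|\le\rho\mathcal K\mathcal K'\le(\mathcal K^2+\mathcal K'^2)/4$. ∎

**Lemma 2** *Let $V_{(i)}$ be an order statistic of $N$ uniform variables, and put $\pi_i(v)=\mathbb P(V_{(i)}>v)$. Then $|\pi_i^{(k)}(v)|\le C_kN^{k/2}$ on $[1/4,3/4]$.*

Proof: Here $\pi_i=\sum_{l<i}p_l$, where the $p_l(v)$ are binomial probabilities, and

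$$\sum_l\frac{p_l(v+s)p_l(v+t)}{p_l(v)}=\Big(1+\frac{st}{v(1-v)}\Big)^N.$$

Differentiating $k$ times in each of $s$ and $t$ at zero gives $\sum_l(p_l^{(k)})^2/p_l\le C_kN^k$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 3** *Let the $N_j$ be independent Poisson variables with means $n(t_j-t_{j-1})/m$, and put $\delta_j=D_j-D_{j-1}$. Let $h_j\in\mathbb C$ depend only on $N_1,\dots,N_{j-1}$ and on variables independent of the counts, with $\|h\|_2\le n^C$. With probability at least $1-e^{-cL^2}$,*

$$\Big|\sum_jh_j\delta_j\Big|\le Lq^{-1}\|h\|_2+n^{-10}.$$

*The last term may be dropped if $h$ is not random. The same conclusions hold given $\sum N_j=n$, that is, for the chirped design.*

Proof: For $|s|\le q^2$, $\mathbb Ee^{s\delta_j}\le e^{2s^2/q^2}$. For real $h$, stop the sum before $\sum h_j^2$ exceeds $S^2$, and use the exponential supermartingale with multiplier $Lq/(16S)$. The stopped sum exceeds $LS/(4q)$ in absolute value with probability at most $2e^{-L^2/128}$. Take a union over real and imaginary parts and over dyadic $S$ from order $n^{-10}$ to order $n^C$. For nonrandom $h$, use $S=\|h\|_2$. Conditioning multiplies probabilities by $O(\sqrt n)$. ∎

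### 4.2 Theorem 2

**Lemma 4** *Let $h=n^{-t+o(1)}$, where $1/2<t<1$ and $1/h$ is an integer. Suppose at least half of the intervals $((i-1)h,ih)$ have design probability at least $p=hn^{-o(1)}$. Then for $0<\alpha\le1/2$,*

$$R_n(\alpha)\ge n^{-o(1)}\min\{n^{-\alpha},n^{3t-5/2}\}.$$

Proof: Fix a small $\eta>0$ and an integer $k\ge4/\eta$. Constants and $o(1)$ terms may depend on both. Put

$$w=n^{-1/2-\eta},\qquad \ell=n^{1+2\eta}h^2,\qquad A^2=n^{-6\eta}\min\{n^{-\alpha},n^{-5/2}h^{-3}\},\qquad \epsilon=Ah/w.$$

For $\eta$ small, $h\le n^{-\eta}w$ and $\ell\le n^{-2\eta}$. Let $F$ be the design distribution function and $Q$ its quantile function, so that $X_{(i)}=Q(U_{(i)})$. Two functions will be built whose compositions with $Q$ are, in local moments, translates of each other.

*Unit steps.* Call the intervals of probability at least $p$ alternately *carriers* and *spacers*. Values of $F$ on different carriers differ by at least $p$. Collect consecutive carriers into groups of $k$. There are at least $c/h$ groups, and on at least half of them $F$ varies by at most $Ch$.

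Label each of these by the point $z\in h\mathbb Z$ obtained by rounding down the infimum of $F$ on the group. At most $h/p+1$ groups share a label. Keep one group per label, and discard labels within $n^{-\eta}$ of 0 or 1.

Partition the line into segments of length $\ell$, positioned so that at least a third of the labels lie in middle thirds of segments. Keep only those labels. At least $n^{-o(1)}/h$ remain, and they are ordered as their groups are.

Let the group labelled $z$ have carriers $(x_i,x_i+h)$, $1\le i\le k$. For $0<s<h$, let $\mathcal L_{i,s}$ be the Lagrange polynomials for the nodes $F(x_1+s),\dots,F(x_k+s)$. Define $S_z$ by

$$S_z(0)=0,\qquad S_z'(x_i+s)=h^{-1}\mathcal L_{i,s}(z),$$

with $S_z'=0$ elsewhere. Since $|\mathcal L_{i,s}(z)|\le(Ch/p)^{k-1}$, it follows that $|S_z'|\le n^{o(1)}/h$ and $\int|S_z'|\le n^{o(1)}$. For every polynomial $\pi$ of degree less than $k$,

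$$\int S_z'(x)\pi(F(x))\,dx=\pi(z).\tag{5}$$

Thus $S_z$ is 0 before its group and 1 after it. Also,

$$S_z(Q(u))=\int S_z'(x)1\{F(x)<u\}\,dx,\tag{6}$$

which is 0 for $u\le z$ and 1 for $u>z+Ch$.

*Two functions.* Cut $[0,1]$ into bins of length $w$, and split the labels in each bin into a lower and an upper half. By convexity, there are at least $n^{-o(1)}(w/h)^2/w$ pairs consisting of a lower and an upper label from the same bin. Their differences take at most $w/h$ values. Hence some $\delta\le w$ occurs $T_j$ times in bin $j$, with

$$\sum_jT_j\ge n^{-o(1)}(w/h)/w.$$

Dropping at most one pair per bin makes each $T_j$ even and preserves this bound.

In each bin, give the first half of the pairs $(z,z+\delta)$ the sign $e_z=1$, and the second half the sign $e_z=-1$. Put

$$f_0=\epsilon\sum_ze_zS_z,\qquad f_1=\epsilon\sum_ze_zS_{z+\delta}.$$

Both functions are bounded by $n^{o(1)}A$ and have slopes at most $n^{o(1)}A/w$. Their Hölder constants are therefore at most $n^{o(1)}A/w^\alpha\to0$.

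On the spacer following the $i$th positive lower group of a bin, $f_0=i\epsilon$ and $f_1=0$. By convexity again,

$$\|f_0-f_1\|_2^2\ge c\epsilon^2h\sum_jT_j^3\ge n^{-o(1)}A^2.\tag{7}$$

*The laws of the data.* Partition $[0,1]$ into the segments contained in $[n^{-\eta}/2,1-n^{-\eta}/2]$ and two end pieces. Under $f_0$, condition on the numbers of $U_i$ in these sets. Under $f_1$, do the same with all interior endpoints moved by $\delta$.

Only the two end probabilities change, so the two laws of the counts have divergence $O(n^{1+\eta}\delta^2)=o(1)$. With probability tending to one, every segment has count $N\in[n\ell/2,2n\ell]$. Fix such counts. The responses in the end pieces are pure noise, and different segments are independent.

In a segment starting at $u_0$, the points are $u_0+\ell V_{(i)}$. For a label $z$ in this segment, (5), (6), Taylor's theorem and Lemma 2 give

$$\mathbb ES_z\big(Q(u_0+\ell V_{(i)})\big)=\pi_i\Big(\frac{z-u_0}\ell\Big)+O\big(n^{o(1)}(h\sqrt N/\ell)^k\big).$$

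The same formula holds for $S_{z+\delta}$ in the moved segment. Other labels contribute the same constants under both hypotheses. Since $h\sqrt N/\ell\le2n^{-\eta}$ and there are at most $n$ labels, the two conditional mean vectors differ by at most $n^{-2}$ in each coordinate.

It remains to control the centered signal $\xi$ in a segment. By (6), for $j=0,1$,

$$|f_j(Q(u))-f_j(Q(u'))|\le n^{o(1)}\epsilon(1+|u-u'|/h).$$

Put $\mathcal K=1+\sqrt N\max_i|V_{(i)}-i/N|$. The Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\mathcal K>1+s)\le2e^{-2s^2}$ (Massart (1990)) gives $\mathbb Ee^{\mathcal K^2}\le C$. Since $\ell/\sqrt N\le2hn^\eta$,

$$\|\xi\|^2\le\sigma^2\rho\mathcal K^2,\qquad \rho=n^{1+2\eta+o(1)}\ell\epsilon^2.$$

Now $\epsilon^2\le n^{-3/2-4\eta}/h$, and so

$$\rho^2/\ell=n^{3+6\eta+o(1)}h^2\epsilon^4\le n^{-2\eta+o(1)}.$$

Sum Lemma 1 over the at most $1/\ell$ segments. Under each hypothesis, the conditional law of the data is within $o(1)$ in total variation of the Gaussian law with the same mean and covariance $\sigma^2I$. These two Gaussian laws are within $o(1)$ of each other.

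The laws of $y$ under $f_0$ and $f_1$ therefore merge. Le Cam's two point bound and (7) give $R_n(\alpha)\ge n^{-o(1)}A^2$. Since $\eta$ is arbitrary, the lemma follows. ∎

To prove Theorem 2, put $t=1/(2\alpha_0+1)$. By hypothesis, $h=n^{-t+o(1)}$ can be chosen so that $1/h$ is an integer and $R_n(\alpha_0)=o(h^{2\alpha_0})$.

Suppose more than half of the intervals $((i-1)h,ih)$ had probability below $p=1/(nh^{2\alpha_0})$. Place on each a tent of height $ch^{\alpha_0}$ with an arbitrary sign. Changing one sign gives bounded divergence, even if the locations are observed. Assouad's lemma (Tsybakov (2009), Chapter 2) would then give $R_n(\alpha_0)\ge c'h^{2\alpha_0}$, a contradiction. Since $p=hn^{-o(1)}$, Lemma 4 applies. ∎

### 4.3 Theorem 1

Write $x\lesssim y$ if $|x|\le L^Cy$ for large $n$, where $C$ is absolute and does not depend on $K$. Write $x\ll y$, or $x=o_H(y)$, if $x\lesssim H^{-1/2}y$. The integer $K$ is chosen last, large compared with the finitely many exponents $C$ that occur.

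Only polynomially many applications of Lemma 3 and of the Gaussian tail bound are made. Each fails with probability at most $e^{-cL^2}$. The *good event* is the event that none fails, and it is assumed until the final paragraph.

Fix $\alpha\in[1/4,1/2]$ and $f\in\Lambda^\alpha(M)$. Lemma 3, with summation by parts for the second bound, gives for $j<j'$

$$|D_{j'}-D_j|\le\frac{L\sqrt{j'-j}}q,\qquad 
\Big|\sum_{i=j}^{j'}(D_i-D_j)\Delta f_i\Big|\le\frac{L\sqrt{j'-j}}q\max_{j\le i\le j'}|f_i-f_{j'+1}|.\tag{8}$$

In particular, $|D_j|\le Lq$ and $1/2\le\tau_j-\tau_{j-1}\le3$. The oscillation of $g$ on an interval of length $t\ge\kappa$ is thus at most $CMA(t/\kappa)^\alpha$. Since $\kappa^{2\alpha}\ge cq^{2\alpha-1/2}$,

$$(\operatorname{osc}g)^2\lesssim a^2t/\kappa,\qquad\text{and also }(\operatorname{osc}g)^2\lesssim a^2\sqrt t\ \text{ if }t\le P.\tag{9}$$

Also $\|\hat g-g\|_\infty\le a/100$, and $g$ oscillates by at most $a/100$ on intervals of length $20\kappa$.

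Let $s_k$ and $z_k$ be the means of $Y_k$ and $Z_k$ given the design. A cell with $|\hat s_k|<a/2$ or $o_k>3La$ has $|v_k|\le e^{-L^2/2}$. Terms involving such cells are smaller than any power of $n$. Every comparison below is with a quantity exceeding $n^{-3}$, so these terms are omitted. For all other cells,

$$a/4\le\operatorname{sign}(v_k)s_k\le4La,\tag{10}$$

and $g$ oscillates by at most $4La$ within distance 10 of the support of $V_k$.

For a block, let $D_*$ be $D_j$ at the integer $j$ that is its left endpoint. By (8), $D_j-D_*\ll1$ whenever $\tau_j$ is within $P$ of the block, and $D_*$ varies by $o_H(w')$ over a window. Call a test

- *matched* if $|d-D_*|\le3Lw'/\sqrt H$ for every block of $\mathcal W$;
- *mismatched* if, for every block of $\mathcal W$, $w/32\le|d-D_*|\le w$ and $\lambda/2\le\langle u-d\rangle\wedge\langle u-D_*\rangle\le3\lambda$ on $J$.

**Lemma 5** *A matched test does not reject. An armed mismatched test rejects.*

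Proof: Assume the test is armed and consider a retained block. Put $G(u)=\psi'(u-d)-\psi'(u-D_*)$. For a matched test, $G\ll\nu$ on the $J_p$.

For a mismatched test, the larger of $\langle u-d\rangle$ and $\langle u-D_*\rangle$ is of order $w\vee\lambda$. Then (3) gives $|G|\asymp\nu$, with the same sign on all the $J_p$ in the window. In both cases,

$$w/q^2\lesssim\nu\le1/\lambda.\tag{11}$$

*Phases.* Since $\Phi(t_j)$ and $d$ are integers, $e_d(\tau_j)=e^{i\theta_j}$, where

$$\theta_j=2\pi(D_j+\zeta_j),\qquad \zeta_j=\psi(\tau_j-d)-\psi(\tau_j-D_j).$$

Within $2r+10$ of $J_p$, the bounds on $\psi'$ and $\psi''$ give

$$\Big|\zeta_{j+1}-\zeta_j-\int_{\tau_j}^{\tau_{j+1}}G\Big|\le C\Big(\frac{|\delta_{j+1}|}\lambda+\frac{|D_j-D_*|}{\lambda^2}\Big)\lesssim\lambda^{-2}\ll\nu.\tag{12}$$

The function $\psi$ is periodic and $\nu|J|\le1/L$. Hence all these $\theta_j$ in the block are within $O(1/L)$ of one number $\theta_*$.

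For each $J_p$, let $j_0$ be the first index with $\tau_{j_0}\ge\min J_p-10$. This is a stopping time. Define *frozen* positions by $\tau_j^0=t_j+D_{j_0}$ for $j\ge j_0$. Near $J_p$, (8) gives $\tau_j-\tau_j^0\lesssim q^{-1/2}$.

Let $j_k$ be the last $j\ge j_0$ with $\tau_j^0\le u_k-1$, or $j_0$ if there is none. Then $u_k-5\le\tau_{j_k}<u_k$. Abbreviate the values of $\theta,\zeta,D$ at $j_k$ by $\theta_{[k]},\zeta_{[k]},D_{[k]}$.

*One cell.* On the support of $V_k$,

$$e^{i(\theta_j-\theta_{[k]})}=e^{2\pi i(\zeta_j-\zeta_{[k]})}\big\{1+2\pi i(D_j-D_{[k]})+O(L^2r/q^2)\big\}.$$

Insert this in (4). The sequence $V_k(\tau_j)(e^{2\pi i(\zeta_j-\zeta_{[k]})}-1)$ has total variation $O(\nu r)$, so summation by parts bounds its contribution by $\lesssim a\nu r$. The linear term is handled by summation by parts and the second bound in (8). The remainder has $O(r)$ terms, each with $|\Delta f_j|\le a$. Therefore

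$$z_k-e^{i\theta_{[k]}}s_k\lesssim a\big(\nu r+\sqrt r/q+r^2/q^2\big)\ll a(\nu b\wedge1).\tag{13}$$

The last step uses (11), the definition of $b$, and $r\le w'/H$. It follows that the mean of $R_{\mathcal B}$, given the design and the pilot, is

$$\mathbb E'R_{\mathcal B}=\varrho e^{i\theta_*}(1+O(1/L)),\qquad 1/5\le\varrho\le5L.\tag{14}$$

*One pair.* By (8), (11) and $w\ge H$, $(D_{[l]}-D_{[k]})^2\ll\nu b_{kl}$. Together with (12) and (13), this gives

$$z_ls_k-z_ks_l=2\pi i\,s_ks_l\Big\{e^{i\theta_*}(1+O(1/L))\int_{u_k}^{u_l}G+e^{i\theta_{[k]}}(D_{[l]}-D_{[k]})\Big\}+o_H(a^2\nu b_{kl}).\tag{15}$$

*The random part of the phase.* The claim is that

$$\sum_{\rm pairs}c_{kl}s_ks_le^{i\theta_{[k]}}(D_{[l]}-D_{[k]})\ll a^2\nu I_{\mathcal B}.\tag{16}$$

The coefficients depend on the increments they multiply. To remove this dependence, recompute them from the frozen positions, keeping the same pilot noise.

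A bin of length $\kappa$ contains $O(\kappa)$ jumps, each of size at most $a$. So $\hat g$, $\hat s_k$, $o_k$ and $s_k$ change by $\lesssim aq^{-1/2}$, and $\theta_{[k]}$ changes by $\lesssim q^{-1/2}$. By the exponential form of $v_k$, the quantities $|v_k|,\Omega_p,\gamma_p,|c_{kl}|$ have relative changes $\lesssim q^{-1/2}$. By (10), the relevant signs do not change. The error from freezing a pair is thus

$$\lesssim a^2|c_{kl}|q^{-3/2}\sqrt{b_{kl}}\ll a^2|c_{kl}|\nu b_{kl},$$

because $w^2b\ge Hq$.

The frozen sum has the form $\sum_jh_j\delta_j$. The sequence $h$ is polynomially bounded, and it is predictable because the contribution of $J_p$ is determined at time $j_0$ and involves only $j>j_0$. On the good event, different $J_p$ use disjoint indices. Minkowski's inequality gives

$$\|h\|_2^2\lesssim a^4\sum_p\Big(\sum_{\rm pairs}|c_{kl}|\sqrt{b_{kl}}\Big)^2\le a^4\sum_p\frac{I_p^2}b\le\frac{a^4I_{\max}I_{\mathcal B}}b.$$

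Apply Lemma 3. Since the block is retained, the squared ratio of the resulting bound to $a^2\nu I_{\mathcal B}$ is

$$\lesssim\frac{I_{\max}}{q^2\nu^2bI_{\mathcal B}}\le\frac{\lambda w}{\kappa H^2q^4\nu^2b}\lesssim\frac1{H^3\kappa^2}.$$

This proves (16).

Now $c_{kl}s_ks_l\ge a^2|c_{kl}|/16$ by (10). Hence (14)–(16) show that $\mathbb E'C_{\mathcal B}\lesssim a^2\nu I_{\mathcal B}$, and that

$$\mathbb E'T\ll a^2\nu I\ \text{ if matched},\qquad |\mathbb E'T|\ge ca^2\nu I\ \text{ if mismatched}.\tag{17}$$

*Measurement noise.* By (4) and the bounded overlap of the $V_k$, a combination $\sum x_kZ_k$ has variance $\lesssim a^2\kappa r\sum|x_k|^2$. The same holds for $Y_k$ and $Z_k'$. Also $Y_k\lesssim a$ and $z_k\lesssim a$.

Since $I_{\mathcal B}\le\lambda^2\sum|v_k|$, the variance of $R_{\mathcal B}$ is $\lesssim\kappa r\lambda^2/I_{\mathcal B}$. Thus, for retained blocks,

$$|R_{\mathcal B}|^2\lesssim\mathcal R:=1+\frac{\kappa r\mu\lambda^2}{H^2q^2}.$$

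The Cauchy–Schwarz inequality gives $\sum_k(\sum_l|c_{kl}|)^2\le2I_p$ in each $J_p$, where the inner sum runs over all pairs containing $k$.

In $T$, replace $Z$, then $Y$, then $Z'$ by its mean. Each difference is Gaussian given the other variables. The first two have variance $\lesssim a^4\kappa r\mathcal RI$. The third has variance

$$\lesssim\sum_{\mathcal B}(a^2\nu I_{\mathcal B})^2\,\frac{\kappa r\lambda^2}{I_{\mathcal B}}\le a^4\kappa rI.$$

The test is armed, so $I\ge H^2q^2w'^2/\mu$. Use $w'/\lambda\ge w/P$, together with $r\mu\le\chi^2$ for the first term of $\mathcal R$ and $r\mu\le\chi$ for the second. This gives

$$\frac{\kappa r\mathcal R}{\nu^2I}\le\frac{\kappa r\mu\lambda^4}{H^2q^2w'^4}+\frac{(\kappa r\mu)^2\lambda^6}{H^4q^4w'^4}\lesssim\frac1{H^2\kappa}+\frac1{H^4}.$$

Therefore $T-\mathbb E'T\ll a^2\nu I$, and (17) completes the proof. ∎

The next lemma shows that the quantity which arms a test also controls the cost of a wrong location. For a closed interval $S$, put

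$$E_w(S)=\int_{\mathbb R}\operatorname{osc}\big(g;\,S\cap[u,u+w]\big)^2du.$$

If $N$ closed intervals $S_i$ cover $S$, then $E_w(S)\le N\sum E_w(S_i)$. By (9), if $|S|\le s$, $s\ge\kappa$ and $\kappa\le w\le P$, then

$$E_w(S)\lesssim\frac{a^2sw}{\kappa\vee\sqrt{s\wedge w}}.\tag{18}$$

**Lemma 6** *Let $w\wedge\lambda\ge H\kappa$, and let $J_p$ lie outside the first and last periods. Then*

$$E_w(J_p)\lesssim H^2a^2q+a^2\sum_r\mu I_p,$$

*where $\mu$ and $I_p$ are computed for each power of two $r\in[\kappa,w'/H]$.*

Proof: If $I_p=I_{\max}$ for some $r$, then (18) suffices. Assume therefore that $I_p=I_p^\circ$ for all $r$.

First, for any interval $S\subset J_p$,

$$\operatorname{osc}(g;S)\lesssim a\big(1+\#\{\text{active cells of any width in }S\}\big).\tag{19}$$

To see this, cut the points of $\kappa\mathbb Z$ in $S$ greedily into consecutive pieces on which $\hat g$ has oscillation in $[La,2La]$, with one smaller piece left over. Each full piece contains two grid points whose values differ by at least $La$. The interval between them is a union of at most $L$ cells, and one of these is active.

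Next, fix $r\le w'/H$ for which $J_p$ contains an active cell. Then $\Omega_p\le2\sum|v_l|$. Averaging with weights $|v_l|$ gives a cell $l$ such that

$$\sum_{k:\,|b_{kl}|\ge b}|v_k|b_{kl}^2\le4I_p.$$

Call an active cell *far* if it occurs in this sum. If $b=Hr$, at most $2H$ active cells are not far. If $b>Hr$, those that are not far lie in an *exceptional* interval of length $3b$. In that case $bw=Hq(\kappa\vee\sqrt r)$ and $r\le b\wedge w$, so (18) bounds $E_w$ on this interval by $\lesssim Ha^2q$.

Remove the at most $L$ exceptional intervals, and apply (19) to the remaining pieces. The set $J_p\cap[u,u+w]$ contains at most $H$ cells of each width $r>w'/H$. Hence

$$E_w(J_p)\lesssim H^2a^2q+a^2\sum_r\int n_r(u)^2du,$$

where $n_r(u)$ counts the far cells of width $r$ with $u_k\in[u,u+w]$.

In expanding the square, charge each product of two cells to the one farther from $u_l$. Since $|b_{kl}|\ge q\kappa/w$ for far cells,

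$$\int n_r^2\le\frac{Cw}r\sum_{k\ \rm far}(w\wedge|b_{kl}|)\le C\mu\sum_{k\ \rm far}b_{kl}^2\le4C\mu I_p.\qquad∎$$

Fix a power of two $w$ with $H\kappa\le w\le P/4$. Call a period $\Pi_p$, other than the first and last, *$w$-bad* if there is a candidate $d_p$ such that

- $w/16\le|d_p-D_{pP}|\le w/2$, and
- no test whose window contains $\Pi_p$ rejects $d_p$.

**Lemma 7** *The sum of $E_w(\Pi_p)$ over the $w$-bad periods is $\lesssim H^3a^2m$.*

Proof: Choose one $d_p$ for each bad period, and put $\ell_p(x)=\langle x-d_p\rangle\wedge\langle x-D_{pP}\rangle$. For a power of two $\lambda\in[H\kappa,P]$, let $\mathcal W_\lambda(p)$ be the window of length $(w\wedge\lambda)^2B$ containing $\Pi_p$. Define

$$\mathcal U_\lambda(p)=\{x\in[0,P]:\ \ell_{p'}(x)<\lambda\text{ for all bad }\Pi_{p'}\subset\mathcal W_\lambda(p)\}.$$

Then $\mathcal U_P(p)=[0,P]$. So $[0,P]$ is covered by $\mathcal U_{H\kappa}(p)$ and the sets $\mathcal U_{2\lambda}(p)\setminus\mathcal U_\lambda(p)$ with $H\kappa\le\lambda<P$.

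The first set lies in at most four intervals of length $2H\kappa$. By (18), their translates to $\Pi_p$ contribute $\lesssim Ha^2q$.

The set $\mathcal U_{2\lambda}(p)\setminus\mathcal U_\lambda(p)$ depends only on $\lambda$ and $\mathcal W=\mathcal W_\lambda(p)$. It lies within $2\lambda$ of two points modulo $P$, so it meets $O(L)$ dyadic intervals $J$ of length $\lambda/L$. Since the windows are nested, each such $J$ contains a point $x$ with $\lambda\le\ell_{p'}(x)<2\lambda$ for some bad $\Pi_{p'}\subset\mathcal W$.

For every admissible $r$, the test with parameters $(d_{p'},w,\lambda,r,J,\mathcal W)$ is then mismatched and does not reject. By Lemma 5 it is not armed. Adding the blocks that were not retained gives $\mu\sum_pI_p\le2H^3|\mathcal W|$. Lemma 6 now yields

$$\sum_{J_p\subset\mathcal W}E_w(J_p)\lesssim H^3a^2|\mathcal W|,$$

where the first and last periods are omitted. Each period is covered by $O(L^2)$ intervals in all. Summing over $J$, $\mathcal W$ and $\lambda$ finishes the proof. ∎

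The error of $\hat f_\alpha$ can now be bounded. By (9), the first two and last two periods contribute $\lesssim a^2P^2\lesssim a^2m$ to $m\|\hat f_\alpha-f\|_2^2$.

For any other period, let $d$ be the integer nearest to $D_{pP}$. By (8), every test of $d$ used in defining $\hat d_p$ is matched. Lemma 5 shows that $d$ is not rejected, so $\hat d_p$ is a candidate that survives these tests. Put $\Delta_p=|\hat d_p-D_{pP}|\le2Lq$. For $mx\in\Pi_p$ and $j=\lceil mx\rceil$,

$$|f(x)-g(\tau_j)|\le a,\qquad |\tau_j-(mx+\hat d_p)|\le\Delta_p+2L.$$

If $\Delta_p\le H\kappa$, then (9) bounds the squared error on this period by $\lesssim Ha^2$. Otherwise, take the power of two $w$ with $4\Delta_p\le w<8\Delta_p$. The periods $\Pi_{p-1},\Pi_p,\Pi_{p+1}$ are all $w$-bad, and

$$\int_{\Pi_p}|\hat f_\alpha(u/m)-f(u/m)|^2du\lesssim a^2P+\sum_{|p'-p|\le1}E_w(\Pi_{p'}).$$

Apply Lemma 7 to the at most $L$ values of $w$. This gives $\|\hat f_\alpha-f\|_2^2\lesssim H^3a^2$. For $K$ large, therefore,

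$$\|\hat f_\alpha-f\|_2\le H^2A.\tag{20}$$

Finally, let $f\in\Lambda^\alpha(M)$, and let $i$ be the largest index with $\alpha_i\le\alpha$. The classes are nested, so outside an event of probability $e^{-cL^2}$, (20) holds at $\alpha_0,\dots,\alpha_i$. Then both $f$ and $\hat f$ lie in $\mathcal C_i$, and

$$\|\hat f-f\|_2^2\le4H^4A_i^2\le C(\log n)^{4K}n^{-2\alpha/(2\alpha+1)}.$$

If $\alpha=1/2$, then $f$ lies in the closed convex set $\mathcal C_L$, and projection onto it cannot increase the distance to $f$. On the exceptional event, $\hat f$ still lies in $\mathcal C_0$. Its error is then at most $H^2A_0+M$ plus the largest absolute noise value in $Y^1$, which contributes $O(n^{-2})$ to the risk. Both assertions of Theorem 1 follow. ∎

## References

Cai, T. (1999). Adaptive wavelet estimation: A block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

Cai, T. and Brown, L. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

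Chicken, E. (2003). Block thresholding and wavelet estimation for nonequispaced samples. *J. Stat. Plan. Inference* **116** 113–129.

Chicken, E. (n.d.). Nonparametric regression on random processes and designs. Manuscript, Florida State University.

Davey, M. and MacKay, D. (2001). Reliable communication over channels with insertions, deletions, and substitutions. *IEEE Trans. Inform. Theory* **47** 687–698.

Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Kumar, A. (2013). Bandlimited signal reconstruction from the distribution of unknown sampling locations. arXiv:1303.1285.

Kumar, A. (2015). Bandlimited field sampling using mobile sensors in the absence of location information. arXiv:1509.03966.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

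Mallick, A. and Kumar, A. (2016). Bandlimited field reconstruction from samples obtained at unknown random locations on a grid. arXiv:1611.10211.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
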